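\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\GB}{\hat G_n^{\mathrm B}}
\newcommand{\Data}{X^{(n)}}

\begin{document}
\title{Sharp rates for $L^1$-Wasserstein deconvolution of heavy-tailed Laplace mixtures by Bayes and maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a distribution $G_0$ on the real line from a sample corrupted by standard Laplace errors. For every $G_0$ with a finite mean and every sample size, we determine, up to universal constants, the minimax $L^1$-Wasserstein risk over the distributions whose masses on the intervals $[k,k+1)$ are at most twice those of $G_0$. The unrestricted maximum likelihood estimator attains this risk. It converges at rate $n^{-1/5}$ if and only if $G_0$ has a weak moment of order $5/4$, and under a weak moment of order $q>1$ it attains the minimax rate, which is $n^{-\min\{1/5,\,1-1/q\}}$. For a Dirichlet process prior with base density proportional to $\exp(-b|y|^\tau)$, the Bayes estimator has risk at most of order $(\log n/n)^{1/5}+n^{-(q-1)/(q+(\tau-1)_+)}$, and neither power of $n$ can be improved. It thus has the optimal exponent for all $q>1$ exactly when $\tau\le1$. When $\tau<1$ and the tails are heavy, the two estimators merge strictly faster than either converges. The proofs rest on a localization of the likelihood that applies both to its maximizer and to draws from the posterior.
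\end{abstract}

\section{Introduction}
This note concerns the effect of the tails of a latent distribution on its recovery from noisy data. We observe
\[
X_i=Y_i+Z_i,\qquad i=1,\ldots,n,
\]
where all variables on the right are independent, the $Y_i$ have an unknown distribution $G_0$ on $\R$, and the $Z_i$ have density $f(z)=\frac12e^{-|z|}$. Writing $p_G=G*f$, the sample $\Data$ is drawn from the law $P_0$ with density $p_0=p_{G_0}$. The loss is the $L^1$-Wasserstein distance $W_1$. We consider the posterior mean $\GB$ under a Dirichlet process prior and the maximum likelihood estimator (MLE) $\hat G_n$ over all distributions on $\R$.

Following work of Nguyen (2013) and Gao and van der Vaart (2016) on compactly supported mixing distributions, Scricciolo (2017) allowed unbounded supports. She obtained the rates $n^{-1/8}(\log n)^{2/3}$ for $\GB$ and $n^{-1/8}(\log n)^{13/24}$ for $\hat G_n$, and deduced that the estimators merge at the former rate. Her Bayesian result requires doubly exponential tails of $G_0$, and the result for the MLE requires exponential tails. Both also assume bounds on the expected moment generating function of the estimator itself. Dedecker \emph{et al.} (2015) proved the minimax lower bound $n^{-1/5}$. They attained it with a suitably tuned, isotonized kernel estimator when $\int_0^\infty P_0(|x|>t)^{1/2}\,\d t<\infty$, which requires a second moment. Rousseau and Scricciolo (2024) found a sharper inversion inequality. With it they reached $n^{-1/5}$, up to logarithms, for a different prior, a Dirichlet mixture of normals for the mixing density, when $G_0$ has a light-tailed density. Using their method, Xiong \emph{et al.} (2026) obtained $n^{-3/16}\sqrt{\log n}$ for the MLE restricted to a known compact interval. For Gaussian mixtures, the influence of tails on posterior rates has been examined by Naulet and Rousseau (2017).

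We compare both estimators with the unobservable empirical distribution $\Gn=n^{-1}\sum_i\delta_{Y_i}$. Our central result is that, with a universal constant $C$ and with no assumption on $G_0$,
\[
EW_1(\hat G_n,\Gn)\le C\sum_{k\in\mathbb Z}\min\big\{G_0([k,k+1)),\ n^{-1/5}G_0([k,k+1))^{4/5}\big\}.
\]
A lower bound then shows that the MLE is minimax, up to a universal constant, in a neighborhood of every $G_0$ with a finite mean. This identifies the exact tail condition for the rate $n^{-1/5}$ and the minimax rate under every weak moment condition of order $q>1$. To our knowledge, the minimax rate was not known for $q<2$. For the Bayes estimator we find the exact exponent of the risk as a function of the tails of $G_0$ and of the base measure.

The likelihood analyses of deconvolution cited above first bound a global distance between the mixed densities and then invert it. For heavy tails, such a global distance is dominated by regions with few observations. We instead bound the Hellinger error on each unit interval separately and invert locally.

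\medskip
\noindent\emph{Organization.} Sections~\ref{sec:B} and~\ref{sec:ML} treat the Bayes estimator and the MLE, Section~\ref{sec:merge} compares them, and Section~\ref{sec:final} lists what remains open. The lemmas and the longer proofs are in Appendices A--D.

\medskip
\noindent\emph{Notation.}
\begin{itemize}
\item[--] The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constants that do not depend on $n$. The expectation $E$ refers to the true model, and $\Pn$ is the empirical measure of the $X_i$. We write $\mu(w)$ or $\mu w$ for $\int w\,\d\mu$, and $w\mu$ for the measure with density $w$ relative to $\mu$. Bounds containing $\log n$ are meant for $n\ge2$.
\item[--] A distribution is identified with its distribution function, and $W_1(G,G')=\int|G(y)-G'(y)|\,\d y$.
\item[--] For $q,M>0$, the weak moment class is
\[
\mathscr G(q,M)=\{G:\ G([-t,t]^c)\le Mt^{-q}\text{ for all }t\ge1\}.
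\]
The Pareto distribution is $G_q(y)=1-y^{-q}$, $y\ge1$.
\item[--] With $I_k=[k,k+1)$ and $T_G=\min\{G,1-G\}$, we set
\[
r_n(G)=\sum_{k\in\mathbb Z}\min\{G(I_k),n^{-1/5}G(I_k)^{4/5}\},\qquad
e_n(G)=\int\min\{T_G(y),\sqrt{T_G(y)/n}\}\,\d y .
\]
\end{itemize}
For every $G$, subadditivity gives $r_n(G)\ge n^{-1/5}$ and dominated convergence gives $r_n(G)\to0$. H\"older's inequality on dyadic blocks of intervals, and direct integration, show that uniformly over $\mathscr G(q,M)$
\begin{equation}\label{eq:re}
r_n(G)\lesssim n^{-1/5}\quad(q>1/4),\qquad e_n(G)\lesssim n^{-(1-1/q)}+n^{-1/2}\log n\quad(q>1).
\end{equation}
The functional $e_n$ is, up to constants, that of Bobkov and Ledoux (2019, Theorem 3.5). We only need
\begin{equation}\label{eq:emp}
EW_1(\Gn,G_0)\le2e_n(G_0),\qquad W_1(\Gn,G_0)\ge\int T_{G_0}\1\{T_{G_0}\le1/(2n)\}\,\d y .
\end{equation}
These hold because $n\Gn(y)$ is binomial and, in particular, an integer.

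\section{Rates of convergence for Bayes deconvolution under polynomial tails}\label{sec:B}
The prior on $G$ is a Dirichlet process with a finite base measure $\alpha$ of mass $|\alpha|$. We assume that $\alpha$ has a density $\alpha'$ and that, for some $b,\tau>0$,
\begin{equation}\label{eq:base}
\alpha'(y)\gtrsim\exp(-b|y|^\tau)\quad(y\in\R),\qquad\int|y|\,\d\alpha(y)<\infty .
\end{equation}
Scricciolo (2017) takes $\alpha'(y)\propto\exp(-b|y|^\tau)$ with $\tau\le1$. Let $\tilde Y_i$ denote the latent variables of the Bayesian model. Then
\begin{equation}\label{eq:Lo}
\GB=\frac{\alpha+\sum_{i=1}^n\Pi(\tilde Y_i\in\cdot\mid\Data)}{|\alpha|+n}.
\end{equation}
Given the data and the partition formed by the ties among the $\tilde Y_i$, the common value in a block $V$ has density proportional to $\alpha'(y)\prod_{i\in V}f(X_i-y)$; see Lo (1984). For $q>1$ define
\[
\gamma=\gamma(q,\tau)=\frac{q-\min\{\tau,1\}}{q+|\tau-1|}.
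\]

\begin{proposition}\label{prop:B}
Under \eqref{eq:base}, for every $q>1$ and $M>0$,
\[
\sup_{G_0\in\mathscr G(q,M)}EW_1(\GB,\Gn)\lesssim(\log n/n)^{1/5}+n^{-\gamma}.
\]
\end{proposition}

The proof is in Appendix C.

\begin{corollary}\label{cor:B}
Under the same assumptions,
\[
\sup_{G_0\in\mathscr G(q,M)}EW_1(\GB,G_0)\lesssim(\log n/n)^{1/5}+n^{-(q-1)/(q+(\tau-1)_+)} .
\]
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:B} with \eqref{eq:re} and \eqref{eq:emp}, and note that $\min\{\gamma,1-1/q\}=(q-1)/(q+(\tau-1)_+)$.
\end{proof}

The deterioration for $\tau>1$ is real, and it occurs at a fixed distribution.

\begin{proposition}\label{prop:Blow}
Let $\alpha'(y)\propto\exp(-b|y|^\tau)$ with $\tau>1$, and let $G_0=G_q$ with $q>1$. There is a $c>0$ such that, with probability tending to one,
\[
W_1(\GB,G_0)\ge c\,n^{-(q-1)/(q+\tau-1)} .
\]
\end{proposition}

\begin{proof}
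Put $R=Kn^{1/(q+\tau-1)}$ and $s=b\tau R^{\tau-1}/2$. The number $N$ of observations exceeding $R$ is binomial, with mean at most a multiple of $nR^{-q}=K^{-(q+\tau-1)}R^{\tau-1}$. For a large constant $K$ this mean is at most $s/2$. Since $s\to\infty$, Chebyshev's inequality gives $N\le s$ with probability tending to one.

On that event, for every $V\subseteq\{1,\ldots,n\}$, including the empty set, the logarithmic derivative of $\alpha'(y)\prod_{i\in V}f(X_i-y)$ on $(R,\infty)$ is at most $-2s+N\le-s$. The corresponding probability law therefore gives mass at most $e^{-st}$ to $(R+t,\infty)$, for all $t>0$. By \eqref{eq:Lo}, $\GB$ is a mixture of these laws. Hence
\[
W_1(\GB,G_0)\ge\int_{2R}^\infty\big(y^{-q}-e^{-s(y-R)}\big)\,\d y=\frac{(2R)^{1-q}}{q-1}-\frac{e^{-sR}}s,
\]
and the last term is negligible.
\end{proof}

\begin{remark}
Corollary~\ref{cor:ML} below shows that the minimax rate over $\mathscr G(q,M)$ is $n^{-\min\{1/5,1-1/q\}}$. If $\tau\le1$, the Bayes estimator attains it exactly for $q<5/4$, and within a factor $(\log n)^{1/5}$ for $q\ge5/4$. If $\tau>1$, it has the optimal exponent for $q\ge1+\tau/4$ and loses a power of $n$ for $q<1+\tau/4$. For a normal base measure the threshold is $q=3/2$.
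\end{remark}

\section{Rates of convergence for ML deconvolution under arbitrary tails}\label{sec:ML}
Let $\hat G_n$ be a measurable maximizer of $\Pn\log p_G$ over all distributions $G$ on $\R$. For its existence and computation see Lindsay (1983) and Xiong \emph{et al.} (2026).

\begin{proposition}\label{prop:ML}
There is a universal constant $C$ such that, for every $n\ge1$ and every distribution $G_0$ on $\R$,
\[
EW_1(\hat G_n,\Gn)\le C\,r_n(G_0).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:examples}(i), Lemma~\ref{lem:master} applies to $\mu=\mu^*=\hat G_n$, with $\lambda_k\equiv1$ and universal constants. By Lemma~\ref{lem:crude}(i), the set $\mathcal O$ appearing there is empty. Thus
\[
EW_1(\hat G_n,\Gn)\lesssim\sum_k\psi(p_0(k)),\qquad\psi(x)=\min\{x,n^{-1/5}x^{4/5}\}.
\]
Now $p_0(k)\le2\sum_je^{-|j-k|}G_0(I_j)$. The function $\psi$ is increasing and subadditive, and $\psi(ax)\le a^{4/5}\psi(x)$ for $a\le1$. Summing over $k$ gives the assertion.
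\end{proof}

In particular, $EW_1(\hat G_n,\Gn)\to0$ for every $G_0$. By \eqref{eq:re} the rate is $n^{-1/5}$ even for a Cauchy distribution, although $W_1(\Gn,G_0)$ is then infinite. To assess optimality, let
\[
\mathscr N(G_0)=\{G:\ G(I_k)\le2G_0(I_k)\text{ for all }k\in\mathbb Z\},
\]
and write $E_G$ for the expectation when the mixing distribution is $G$.

\begin{proposition}\label{prop:minimax}
There are universal constants $c,C>0$ such that, for every $n\ge1$ and every $G_0$ with a finite mean,
\begin{align*}
c\{r_n(G_0)+e_n(G_0)\}&\le\inf_{\check G_n}\sup_{G\in\mathscr N(G_0)}E_GW_1(\check G_n,G)\\
&\le\sup_{G\in\mathscr N(G_0)}E_GW_1(\hat G_n,G)\le C\{r_n(G_0)+e_n(G_0)\},
\end{align*}
where the infimum is over all estimators.
\end{proposition}

\begin{proof}
The lower bound is proved in Appendix D. If $G\in\mathscr N(G_0)$, then $r_n(G)\le2r_n(G_0)$. Also $T_G\le2T_{G_0}+2G_0(I_k)$ on $I_k$. Since $\min\{x,\sqrt{x/n}\}\le\psi(x)$, this gives $e_n(G)\le2e_n(G_0)+2r_n(G_0)$. The upper bound follows from Proposition~\ref{prop:ML} and \eqref{eq:emp}.
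\end{proof}

\begin{corollary}\label{cor:ML}
\emph{(i)} For every $q>1$ and $M>0$,
\[
\inf_{\check G_n}\sup_{G\in\mathscr G(q,M)}E_GW_1(\check G_n,G)\asymp\sup_{G\in\mathscr G(q,M)}E_GW_1(\hat G_n,G)\asymp n^{-\min\{1/5,\,1-1/q\}} .
\]
\emph{(ii)} For a fixed $G_0$, we have $W_1(\hat G_n,G_0)=O_{\mathbf P}(n^{-1/5})$ if and only if $G_0([-t,t]^c)=O(t^{-5/4})$ as $t\to\infty$.
\end{corollary}

\begin{proof}
(i) The upper bound follows from Proposition~\ref{prop:ML}, \eqref{eq:re} and \eqref{eq:emp}. For the lower bound take $G_0=(1-a)\delta_0+aG_q$ with $a=\min\{1/2,2^{-q-1}M\}$. Then $\mathscr N(G_0)\subseteq\mathscr G(q,M)$, $r_n(G_0)\ge n^{-1/5}$ and $e_n(G_0)\gtrsim n^{-(1-1/q)}$, so Proposition~\ref{prop:minimax} applies.

(ii) Sufficiency is contained in (i). Conversely, suppose that the rate holds. By Proposition~\ref{prop:ML}, $W_1(\Gn,G_0)$ is then finite, so $G_0$ has a finite mean and $r_n(G_0)=O(n^{-1/5})$. Hence $W_1(\Gn,G_0)=O_{\mathbf P}(n^{-1/5})$, and the deterministic integral in \eqref{eq:emp} is $O(n^{-1/5})$. Let $y_n=\inf\{y:1-G_0(y)\le1/(2n)\}$. That integral is at least $(y_{2n}-y_n)/(4n)$, so $y_{2n}-y_n=O(n^{4/5})$. Summing over powers of two yields $y_{2^l}\le C2^{4l/5}$, that is, $1-G_0(t)=O(t^{-5/4})$. The left tail is treated in the same way.
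\end{proof}

\section{Merging and separation of Bayes and ML}\label{sec:merge}
Both estimators follow $\Gn$. The fluctuation of $\Gn$ around $G_0$ therefore cancels when they are compared with each other.

\begin{proposition}\label{prop:merge}
Assume \eqref{eq:base} and let $q>1$. Then
\[
\sup_{G_0\in\mathscr G(q,M)}EW_1(\GB,\hat G_n)\lesssim(\log n/n)^{1/5}+n^{-\gamma}.
\]
For $G_0=G_q$, the following also hold in probability.
\begin{itemize}
\item[\emph{(i)}] If $\tau<1$ and $q<5/4$, then
\[
\frac{W_1(\hat G_n,G_0)}{W_1(\Gn,G_0)}\to1,\qquad\frac{W_1(\GB,G_0)}{W_1(\Gn,G_0)}\to1,\qquad\frac{W_1(\GB,\hat G_n)}{W_1(\hat G_n,G_0)}\to0 .
\]
\item[\emph{(ii)}] If $\alpha'(y)\propto\exp(-b|y|^\tau)$ with $\tau>1$, and $q<1+\tau/4$, then $W_1(\GB,\hat G_n)$ has exact order $n^{-\gamma}$, and $W_1(\GB,\hat G_n)/W_1(\hat G_n,G_0)\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
The first bound follows from Propositions~\ref{prop:B} and~\ref{prop:ML} and the triangle inequality through $\Gn$. In case (i), \eqref{eq:emp} gives $W_1(\Gn,G_0)\gtrsim n^{-(1-1/q)}$ for every sample. Both estimators are within $o_{\mathbf P}(n^{-(1-1/q)})$ of $\Gn$, because $\min\{1/5,\gamma\}>1-1/q$. In case (ii), $\gamma<\min\{1/5,1-1/q\}$, so $W_1(\hat G_n,G_0)=o_{\mathbf P}(n^{-\gamma})$. Proposition~\ref{prop:Blow} then gives the lower bound.
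\end{proof}

For $\tau\le3/4$, merging takes place at rate $(\log n/n)^{1/5}$ for every $q>1$, however slowly the estimators converge. In case (i), the measurement errors have no first-order effect on the loss of either estimator.

\section{Final remarks}\label{sec:final}
The bounds for the MLE are sharp up to universal constants in the sense of Proposition~\ref{prop:minimax}. For the Bayes estimator we have determined the exponent of the risk. We have not decided whether the factor $(\log n)^{1/5}$ is necessary, nor whether the merging rate is sharp for $\tau\le1$. The proofs use the identity $p_G-p_G''=G$ and the Lipschitz continuity of $\log p_G$, so other error densities would need further arguments.

\section*{Appendix A: Auxiliary results}
For a nonzero finite measure $\mu$, write $p=p_\mu=\mu*f=A+B$, where
\[
A(t)=\tfrac12\int_{y\le t}e^{y-t}\,\d\mu(y),\qquad B(t)=\tfrac12\int_{y>t}e^{t-y}\,\d\mu(y).
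\]
The functions $A_0,B_0$ correspond to $G_0$. We use the following elementary facts without comment, second derivatives being understood as measures:
\[
p'=B-A,\qquad p-p''=\mu,\qquad p(x)\le e^{|x-y|}p(y),\qquad\mu([k,k+1])\le2e\,p(k).
\]
They imply $|(\log p)'|\le1$ and $(\log p)''\le1$. Hence $(\log p)'$ has total variation at most $4$ on any unit interval. Define
\[
\ell(\mu)=\Pn\log p_\mu-\mu(\R),\qquad\pi_x(\d y)=\frac{f(x-y)\,\mu(\d y)}{p_\mu(x)},\qquad\mu^*=\frac1n\sum_{i=1}^n\pi_{X_i}.
\]
Thus $\mu^*$ results from one EM step started at $\mu$.

Take a measurable $w:\R\to[0,1/2]$ and a finite list of integers $\mathbf j=(j_1,\ldots,j_N)$, possibly empty and possibly with repetitions. The largest gain obtainable by thinning $\mu$ with $w$ and adding atoms in the listed intervals is
\[
\Delta(w,\mathbf j)=\sup\Big\{\Big[\ell\Big((1-w)\mu+\sum_{l=1}^Ns_l\delta_{y_l}\Big)-\ell(\mu)\Big]_+:\ s_l\ge0,\ y_l\in[j_l,j_l+1]\Big\}.
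\]
We abbreviate $\Delta_j=\Delta(0,(j))$.

\begin{definition}\label{def:near}
Let $L\ge1$ and $\tau\ge0$, and let the numbers $\lambda_j\ge1$ satisfy $\lambda_j\le L(1+|j-k|)^\tau\lambda_k$ for all $j,k\in\mathbb Z$. A random nonzero finite measure $\mu$ is a \emph{near-maximizer} with costs $(\lambda_j)$ if, for every $w$ and $\mathbf j$,
\begin{equation}\label{eq:near}
E\big[e^{n\Delta(w,\mathbf j)}\mid\Data\big]\le L\exp\Big(\sum_l\lambda_{j_l}\Big)\quad\text{almost surely}.
\end{equation}
\end{definition}

By Markov's inequality, the conditional mean and root mean square of $\Delta(w,\mathbf j)$ are then $\lesssim(1+\sum_l\lambda_{j_l})/n$. There are countably many lists, so $\mathbf j$ may depend on the data.

\begin{lemma}\label{lem:examples}
\emph{(i)} For $\mu=\hat G_n$ we have $\Delta\equiv0$ and $\mu^*=\mu$. In particular, $\hat G_n$ is a near-maximizer with $\lambda_j\equiv1$, $L=1$ and $\tau=0$.

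\emph{(ii)} Assume \eqref{eq:base} and $n\ge2$. Given $\Data$, and independently of the $Y_i$, draw $G$ from the posterior. Let $S$ be an independent gamma variable with shape $n+|\alpha|$ and rate $n$. Then $\mu=SG$ is a near-maximizer with $\lambda_j=C(\log n+|j|^\tau)$, where $C$ and $L$ do not depend on $n$ or $G_0$.
\end{lemma}

\begin{proof}
(i) Since $\ell(sG)=\Pn\log p_G+\log s-s$, the MLE maximizes $\ell$ over all finite measures. Differentiating $\ell((1+t\1_U)\mu)$ at $t=0$ gives $\mu^*(U)=\mu(U)$ for every Borel set $U$. This is the self-consistency property of Laird (1978).

(ii) Let $\Gamma$ be the law of the gamma process with shape $\alpha$ and rate $n$, so that
\[
\int e^{-\mu(\phi)}\,\d\Gamma(\mu)=\exp\Big\{-\int\log(1+\phi/n)\,\d\alpha\Big\}
\]
for bounded $\phi\ge-n/2$. Under $\Gamma$, the total mass is independent of the normalized measure, which is a Dirichlet process. Put $\mathcal L(\mu)=\prod_ip_\mu(X_i)$ and $Q=\int\mathcal L\,\d\Gamma$. As $\mathcal L(SG)=S^n\mathcal L(G)$, the conditional law of $\mu$ is $Q^{-1}\mathcal L\,\d\Gamma$.

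We have $1+\{(1-w)\phi-nw\}/n=(1-w)(1+\phi/n)$. Comparing Laplace functionals gives, for every measurable $F\ge0$,
\[
\int F((1-w)\mu)\,e^{n\mu(w)}\,\d\Gamma=e^{-\int\log(1-w)\,\d\alpha}\int F\,\d\Gamma\le2^{|\alpha|}\int F\,\d\Gamma .
\]
This is the quasi-invariance property of Tsilevich \emph{et al.} (2001). Applied to $F(\mu)=\sup_{s,y}\mathcal L(\mu+\sum_ls_l\delta_{y_l})e^{-n\sum_ls_l}$, it yields
\begin{equation}\label{eq:F}
E[e^{n\Delta(w,\mathbf j)}\mid\Data]\le1+2^{|\alpha|}Q^{-1}\int F\,\d\Gamma .
\end{equation}

For nonempty $V\subseteq\{1,\ldots,n\}$, the joint cumulant of $(p_\mu(X_i))_{i\in V}$ under $\Gamma$ is
\[
\kappa(V)=(|V|-1)!\,n^{-|V|}\int\prod_{i\in V}f(X_i-y)\,\d\alpha(y).
\]
Hence $\int\prod_{i\in V_0}p_\mu(X_i)\,\d\Gamma$ is the sum, over the partitions of $V_0$, of the product of $\kappa$ over the blocks, as in Lo (1984). For $1\le v\le n$ we have $s^ve^{-ns}\le v!\,n^{-v}\le n(v-1)!\,n^{-v}$. Moreover, moving $y$ by at most $1/n$ changes $\prod_{i\in V}f(X_i-y)$ by a factor of at most $e$. Therefore, for $s\ge0$ and $y\in[j,j+1]$,
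\[
e^{-ns}\prod_{i\in V}sf(X_i-y)\le K_j\kappa(V),\qquad K_j=\frac{en}{\inf_{y\in[j,j+1]}\alpha([y,y+1/n])}.
\]

Expand $\mathcal L(\mu+\sum_ls_l\delta_{y_l})$ according to the set $V_0$ of indices assigned to $\mu$ and the sets $V_1,\ldots,V_N$ assigned to the new atoms. Bound the factor of each nonempty $V_l$ by the last display, and that of each empty $V_l$ by $1$. After integration, every term corresponds to a partition of $\{1,\ldots,n\}$ together with a choice, for each $l$, of one of its at most $n$ blocks or of none. Consequently
\[
\int F\,\d\Gamma\le Q\prod_l(1+nK_{j_l}).
\]
By \eqref{eq:base}, $\log(1+nK_j)\le C(\log n+|j|^\tau)$ for some $C\ge2$. Together with \eqref{eq:F}, this proves \eqref{eq:near}. These costs also satisfy the growth condition in Definition~\ref{def:near}.
\end{proof}

From here through Lemma~\ref{lem:master}, $\mu$ is a near-maximizer, $p=p_\mu$, and constants depend only on $L$ and $\tau$. Let $\varepsilon\in(0,1/2]$ be a universal constant, to be chosen in the proof of Lemma~\ref{lem:local}. Set
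\[
m_k=p_0(k),\qquad\omega_k=\lambda_k/n,\qquad z_k=m_k/\omega_k,\qquad\bar z_k=\max\Big\{1,\ \sup_jz_je^{-\varepsilon|j-k|/2}\Big\}.
\]
Note that $\bar z_j\le e^{\varepsilon|j-k|/2}\bar z_k$. We call $k$, or $I_k$, \emph{dense} if $z_k\ge8$ and \emph{sparse} otherwise. We call $I_k$ \emph{overloaded} if $\Pn(I_k)>2e^4p(k)$. Let $\mathcal S$ be the union of the sparse intervals, which is deterministic, and $\mathcal O$ the union of the overloaded ones, which is random. Finally, put
\[
\sigma_n=\sum_k\min\{m_k,\omega_k\},\qquad\rho_n=\sum_k\min\{m_k,\omega_k^{1/5}m_k^{4/5}\}.
\]
Since $\sum_km_k\asymp1$, we have $n^{-1}\lesssim\sigma_n\le\rho_n$. Also $P_0(\mathcal S)\lesssim\rho_n$.

\begin{lemma}\label{lem:crude}
\emph{(i)} If $I_j$ is overloaded, then $\Pn(I_j)\le\Delta_j$. Hence $E\Pn(\mathcal O)\lesssim\sigma_n$.

\emph{(ii)} If $j$ is dense, then $P(p(j)<m_j/(4e^5))\lesssim e^{-nm_j/22}$.

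\emph{(iii)} If $U\subseteq(-\infty,j]$ is a Borel set, then
\[
\int_{x\ge j}\pi_x(U)\,\d\Pn(x)\le2\int_Ue^{-|y-j|}\,\d\mu(y)+2\Delta_j .
\]
The same holds for $U\subseteq[j,\infty)$ with the integral taken over $x\le j$.

\emph{(iv)} $\{Ep(k)^2\}^{1/2}\lesssim\omega_k\max\{1,z_k\}^{4/5}\bar z_k^{1/5}$ for every $k$.

\emph{(v)} $E\int_{\mathcal S}p\lesssim\rho_n$.
\end{lemma}

\begin{proof}
(i) Add an atom of mass $s=\Pn(I_j)$ at $j$. On $I_j$ we have $sf(x-j)/p(x)\ge s/(2e^2p(j))>e^2$. Thus $\Delta_j\ge s\log(1+e^2)-s\ge s$. The second claim follows from $E\Delta_j\lesssim\omega_j$ and $E\Pn(I_j)\le em_j$.

(ii) On the event in question, either $\Pn(I_j)<m_j/(2e)\le P_0(I_j)/2$ or, by (i), $\Delta_j\ge m_j/(2e)$. The first alternative has probability at most $e^{-nm_j/(8e)}$, by Chernoff's bound. The second has probability at most $Le^{\lambda_j-nm_j/(2e)}$, and $\lambda_j\le nm_j/8$.

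(iii) Add an atom of mass $s=\int_Ue^{-|y-j|}\,\d\mu(y)$ at $j$. For $x\ge j$ we have $sf(x-j)/p(x)=\pi_x(U)\in[0,1]$. Now use $\log(1+a)\ge a/2$ on $[0,1]$.

(iv) As $\log(1-a)\ge-2a$ on $[0,1/2]$, every $w:\R\to[0,1/2]$ satisfies
\begin{equation}\label{eq:thin}
\mu(w)\le2\mu^*(w)+\Delta(w,\emptyset).
\end{equation}
By (iii),
\[
\mu^*(I_k)\le\Pn((k-4,k+5))+4e^{-4}\mu(I_k)+2\Delta_{k-4}+2\Delta_{k+5}.
\]
Insert this in \eqref{eq:thin} with $w=\frac12\1_{I_k}$. Since $8e^{-4}<1$, the term $\mu(I_k)$ can be absorbed on the left, and we get $\{E\mu(I_k)^2\}^{1/2}\lesssim m_k+\omega_k$. Therefore $\{Ep(k)^2\}^{1/2}\lesssim\omega_k+\sum_je^{-|j-k|}m_j$. Because $e^{-|j-k|}m_j\le m_k$,
\begin{equation}\label{eq:interp}
e^{-|j-k|}m_j\le e^{-|j-k|/5}m_k^{4/5}m_j^{1/5}.
\end{equation}
Substitute $m_j\lesssim(1+|j-k|)^\tau e^{\varepsilon|j-k|/2}\omega_k\bar z_k$ on the right and sum over $j$.

(v) Take $w(y)=\frac12\int_{\mathcal S}f(x-y)\,\d x$. Then $\mu(w)=\frac12\int_{\mathcal S}p$ and $w(y)\le e^{|x-y|}w(x)$. In $\mu^*(w)=\iint w(y)\,\pi_x(\d y)\,\d\Pn(x)$, separate the pairs with $x\in\mathcal O$, those with $|x-y|\le a$, and the rest. On an interval that is not overloaded,
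\begin{equation}\label{eq:load}
\int_{I_j}p^{-1}\,\d\Pn\le2e^5 .
\end{equation}
Hence $\mu^*(w)\le\Pn(\mathcal O)+e^a\Pn w+Ce^{-a}\mu(w)$. Choose $a$ with $Ce^{-a}\le1/4$. Then \eqref{eq:thin} and (i) give
\[
E\mu(w)\lesssim\sigma_n+P_0w\lesssim\sigma_n+\sum_j\sum_{k\text{ sparse}}e^{-|j-k|}m_j .
\]
The inner sum is $\lesssim m_j$. By \eqref{eq:interp} and $m_k<8\omega_k$, it is also $\lesssim\omega_j^{4/5}m_j^{1/5}$. The smaller of these two bounds is at most the $j$th term of $\rho_n$.
\end{proof}

\section*{Appendix B: Local Hellinger estimates}
We first bound an empirical process by thresholding its coefficients in the piecewise linear basis of Alpert (1993), in the spirit of Donoho and Johnstone (1998).

\begin{lemma}\label{lem:noise}
Let $\mathscr H$ be the class of Lipschitz functions on $I_j$ whose derivative has total variation at most $8$. For $\kappa>0$ put
\[
\Xi_j(\kappa)=\sup_{\phi\in\mathscr H}\Big\{|(\Pn-P_0)(\phi\1_{I_j})|-\kappa m_j\int_{I_j}\phi^2\Big\}\ge0 .
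\]
Then, for every real $N\ge1$,
\[
E\Xi_j(\kappa)\lesssim\frac N{\kappa n}\Big(1+\frac N{nm_j}\Big)+\Big(\frac{m_j}n\Big)^{1/2}N^{-3/2}.
\]
\end{lemma}

\begin{proof}
Write $m=m_j$. The orthonormal basis of $L^2(I_j)$ consists of two affine functions and, for each dyadic subinterval of length $2^{-l}$, $l\ge0$, two functions of level $l$. These are supported on the subinterval, affine on each of its halves, and orthogonal to affine functions. A function $\chi$ of level $l$ satisfies $\|\chi\|_\infty\lesssim2^{l/2}$ and $\|\chi\|_1\le2^{-l/2}$.

The expansion $\phi=\sum_\chi\theta_\chi\chi$ converges uniformly. On a subinterval of length $2^{-l}$, the function $\phi$ differs from an affine function by at most $2^{-l}$ times the variation of $\phi'$ there. Hence $\sum_{\text{level }l}|\theta_\chi|\lesssim2^{-3l/2}$. The variables $\xi_\chi=(\Pn-P_0)\chi$ satisfy
\[
E\xi_\chi^2\lesssim m/n,\qquad E\xi_\chi^4\lesssim(m/n)^2\{1+2^l/(nm)\}.
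\]
For any $t\ge0$,
\[
|\theta\xi|-\kappa m\theta^2\le t|\theta|+\frac{(|\xi|-t)_+^2}{4\kappa m}.
\]
Use $t=0$ for the affine functions and for the levels with $2^l\le N$. Their expected contribution is $\lesssim N/(\kappa n)$. For the other levels use $t_l=(m/n)^{1/2}(2^l/N)^{5/4}$ and $(|\xi|-t_l)_+^2\le\xi^4/t_l^2$. Their expected contribution is at most a multiple of
\[
\sum_{2^l>N}\Big\{t_l2^{-3l/2}+\frac{2^l}{\kappa n}\Big(\frac{2^l}N\Big)^{-3/2}\Big(1+\frac N{nm}\Big)\Big\}.
\]
Summing the two geometric series completes the proof.
\end{proof}

The next lemma is the main step. We move $\mu$ towards $G_0$ with a weight that decays slowly away from $I_k$. Such a weight almost commutes with convolution by $f$, an idea that goes back to Combes and Thomas (1973) in the study of resolvents.

\begin{lemma}\label{lem:local}
For every $k$, the variable $H_k=\int_{I_k}(\sqrt p-\sqrt{p_0})^2$ satisfies $EH_k\lesssim\omega_k\bar z_k^{1/5}$.
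\end{lemma}

\begin{proof}
Always $H_k\lesssim p(k)+m_k$, so Lemma~\ref{lem:crude}(iv) settles the case of sparse $k$. Let $k$ be dense.

\emph{Step 1: localization.} Put $v_j=z_je^{-\varepsilon|j-k|}$. Let $k_-<k<k_+$ be the nearest integers on either side of $k$ at which $v_j<8$, and let $J=(k_-,k_+)$. Ratios of consecutive $v_j$ are bounded, so $v_j\gtrsim1$ for $k_-\le j\le k_+$. Since $v_j\le e^{-\varepsilon|j-k|/2}\bar z_k$,
\[
\Theta:=\sum_{j=k_-}^{k_+}\omega_jv_j^{1/5}\lesssim\omega_k\bar z_k^{1/5}.
\]
Let $\Omega$ be the event that $p(j)\ge m_j/(4e^5)$ for all integers $j\in J$. These integers are dense, and they satisfy both $nm_j\ge e^{\varepsilon|j-k|}$ and $nm_j\ge z_ke^{-|j-k|}$. By Lemma~\ref{lem:crude}(ii),
\[
P(\Omega^c)\lesssim\sum_{j\in J}(nm_j)^{-2-3/\varepsilon}\le z_k^{-2}\sum_je^{-|j-k|}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:crude}(iv) now give $EH_k\1_{\Omega^c}\lesssim\omega_k\bar z_k^{1/5}$. In the rest of the proof we work on $\Omega$, where $p_0\le4e^7p$ on the closure of $J$.

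Define
\[
w(x)=\frac{\varepsilon}{\cosh(\varepsilon(x-k))},\qquad w_J=w\1_J,\qquad u=p_0-p,\qquad\|g\|_*^2=\int_\R\frac{g^2}{wp},
\]
\[
D=\|w_Ju\|_*^2=\int_J\frac{wu^2}p,\qquad\beta=(wp)(k_-)+(wp)(k_+).
\]
We have $|w'|,|w''|\le\varepsilon w$ and $w(x)\asymp\varepsilon e^{-\varepsilon|x-k|}$. Since $H_k\lesssim D/\varepsilon$, it suffices to bound $ED\1_\Omega$. For $j=k_\pm$ we have $e^{-\varepsilon|j-k|}\max\{1,z_j\}\le8$. Lemma~\ref{lem:crude}(iv) therefore gives
\begin{equation}\label{eq:beta}
E\beta\lesssim\sum_{j=k_\pm}e^{-\varepsilon|j-k|/5}\omega_j\bar z_j^{1/5}\lesssim\omega_k\bar z_k^{1/5}.
\end{equation}

\emph{Step 2: discretization of $w_JG_0$.} We use a local form of the moment matching in Gao and van der Vaart (2016). For $k_-\le j<k_+$, let $N_j=\lceil v_j^{1/5}\rceil$ and $M_j=(w_JG_0)(I_j)\lesssim\omega_jv_j$. Choose at most $2N_j+1$ nodes in $[j,j+1]$, including its endpoints, such that each open gap $(s,t)$ between consecutive nodes has length at most $1/N_j$ and mass at most $M_j/N_j$. Leave the mass at the nodes in place, and replace each $\delta_y$ with $s<y<t$ by
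\[
\frac{\sinh(t-y)\,\delta_s+\sinh(y-s)\,\delta_t}{\sinh(t-s)} .
\]
This preserves the integrals of $e^{y}$ and $e^{-y}$ and does not increase the mass. The resulting change in the mixed density thus vanishes outside $(s,t)$ and has Lipschitz constant at most $M_j/N_j$.

Let $\nu$ be the discrete measure so obtained, and let $\eta=f*(\nu-w_JG_0)$. Then $\eta=0$ outside $J$ and $|\eta|\le M_jN_j^{-2}$ on $I_j$. Hence
\begin{equation}\label{eq:eta}
\|\eta\|_*^2\lesssim\sum_j\omega_jv_jN_j^{-4}\le\Theta .
\end{equation}

\emph{Step 3: the competitor.} Let $g_0=f*\{w_J(G_0-\mu)\}$, and set
\[
\tilde\mu=(1-w_J)\mu+\nu+2\sum_\pm|g_0(k_\pm)|\,\delta_{k_\pm},\qquad g=p_{\tilde\mu}-p=g_0+\eta+2\sum_\pm|g_0(k_\pm)|f(\cdot-k_\pm).
\]
On the half-line beyond $k_\pm$ we have $g_0(x)=g_0(k_\pm)e^{-|x-k_\pm|}$. Therefore $g\ge0$ outside $J$, and $\int_{J^c}g\le3\sum_\pm|g_0(k_\pm)|$. Also $g\ge-p/2$ everywhere. The added atoms have deterministic locations, and $N_j\lesssim v_j^{1/5}$. Thus, for a deterministic list $\mathbf j$,
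\begin{equation}\label{eq:gain}
\ell(\tilde\mu)-\ell(\mu)\le\Delta:=\Delta(w_J,\mathbf j),\qquad E\Delta\lesssim\Theta .
\end{equation}

In the rest of this step, $C$ denotes universal constants that do not depend on $\varepsilon$. We have $G_0-\mu=u-u''$ and $f-f''=\delta_0$. Two integrations by parts on $J$ give, for $x\ne k_\pm$,
\begin{align*}
g_0(x)=w_J(x)u(x)&+\int_J\{2f'(x-y)w'(y)-f(x-y)w''(y)\}u(y)\,\d y\\
&+\Big[u(y)\,\partial_y\{f(x-y)w(y)\}-u'(y)f(x-y)w(y)\Big]_{y=k_-}^{y=k_+},
\end{align*}
where the boundary values are limits from inside $J$. There $|u|,|u'|\le p+p_0\le Cp$. Since $\log(wp)$ is $\frac32$-Lipschitz,
\begin{equation}\label{eq:kernel}
f(x-y)\sqrt{(wp)(y)/(wp)(x)}\le e^{-|x-y|/4}.
\end{equation}
It follows that
\[
\frac{|g_0-w_Ju|}{\sqrt{wp}}\le3\varepsilon\,e^{-|\cdot|/4}*\frac{w_J|u|}{\sqrt{wp}}+C\sqrt\beta\sum_\pm e^{-|\cdot-k_\pm|/4}.
\]
By Young's inequality, both the $L^2$-norm and the supremum of the right side are at most $C(\varepsilon\sqrt D+\sqrt\beta)$. Letting $x\to k_\pm$ from outside $J$ shows that
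\[
|g_0(k_\pm)|\le C\sqrt{(wp)(k_\pm)}\,(\varepsilon\sqrt D+\sqrt\beta).
\]
Using \eqref{eq:kernel} again for the two boundary atoms, we obtain
\begin{equation}\label{eq:comm}
\|g-w_Ju\|_*\le C(\varepsilon\sqrt D+\sqrt\beta)+\|\eta\|_*,\qquad\int_{J^c}g\le C\sqrt\beta\,(\varepsilon\sqrt D+\sqrt\beta).
\end{equation}
In particular, $\|g\|_*^2\le C(D+\beta+\|\eta\|_*^2)$.

Let $\phi=\log(p_{\tilde\mu}/p)$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, and $w\le\varepsilon$,
\[
\int_J(p_0\phi-g)\ge\int_J\frac{gu}p-\int_J\frac{p_0g^2}{p^2}\ge D-\sqrt D\,\|g-w_Ju\|_*-C\varepsilon\|g\|_*^2 .
\]
By \eqref{eq:comm}, we can fix a universal $\varepsilon$ so small that
\begin{equation}\label{eq:drift}
P_0(\phi\1_J)-\int_\R g\ge D/2-C(\beta+\|\eta\|_*^2).
\end{equation}

\emph{Step 4: the stochastic term.} The restriction of $\phi$ to each $I_j$ belongs to $\mathscr H$. Moreover $|\phi|\le2|g|/p$, so
\[
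\sum_{k_-\le j<k_+}e^{\varepsilon|j-k|}m_j\int_{I_j}\phi^2\lesssim\|g\|_*^2\lesssim D+\beta+\|\eta\|_*^2 .
\]
Take $\kappa_j=c_1e^{\varepsilon|j-k|}$, with $c_1>0$ a sufficiently small constant. Recall that $\ell(\tilde\mu)-\ell(\mu)=\Pn\phi-\int g$ and that $\phi\ge0$ outside $J$. Then \eqref{eq:eta}, \eqref{eq:gain} and \eqref{eq:drift} give, on $\Omega$,
\[
D/4\le\Delta+C(\beta+\Theta)+\sum_{k_-\le j<k_+}\Xi_j(\kappa_j).
\]
Apply Lemma~\ref{lem:noise} with $N=\max\{1,(nm_je^{2\varepsilon|j-k|})^{1/5}\}$. Since $nm_j\gtrsim e^{\varepsilon|j-k|}$, we have $N\asymp(nm_je^{2\varepsilon|j-k|})^{1/5}\lesssim nm_j$. Therefore
\[
E\Xi_j(\kappa_j)\lesssim n^{-1}(nm_j)^{1/5}e^{-3\varepsilon|j-k|/5}\le\omega_jv_j^{1/5}.
\]
With \eqref{eq:beta}, this yields $ED\1_\Omega\lesssim\Theta+E\beta\lesssim\omega_k\bar z_k^{1/5}$.
\end{proof}

\section*{Appendix C: Local inversion and the rate of the Bayes estimator}
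\begin{lemma}\label{lem:master}
Let $d(x)=\int|y-x|\,\pi_x(\d y)$. Every near-maximizer satisfies
\[
EW_1(\mu^*,\Gn)\lesssim\rho_n+E\Pn(d\1_{\mathcal O}).
\]
\end{lemma}

\begin{proof}
Both $\mu^*$ and $\Gn$ arise from $\Pn$ by moving mass. The amounts moved across a point $t$ from right to left are, respectively,
\[
\Phi^+(t)=\int_{x>t}\pi_x((-\infty,t])\,\d\Pn(x),\qquad\Phi_0^+(t)=\frac1n\#\{i:Y_i\le t<X_i\}.
\]
Define $\Phi^-$ and $\Phi_0^-$ similarly for the opposite direction. Then
\begin{equation}\label{eq:flux}
\mu^*(t)-\Gn(t)=(\Phi^+-\Phi_0^+)(t)-(\Phi^--\Phi_0^-)(t).
\end{equation}
The variables $\Phi_0^+(t)$ and $\Phi_0^-(t)$ are binomial proportions with means $A_0(t)$ and $B_0(t)$. For $x>t$,
\begin{equation}\label{eq:pi}
\pi_x((-\infty,t])=A(t)e^{t-x}/p(x)=:a_t(x).
\end{equation}
This function is nonincreasing in $x$, takes values in $[0,1]$, and satisfies $\int_t^\infty a_tp=A(t)$. Symmetric statements hold on the left of $t$, with $B$ in place of $A$.

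\emph{Sparse intervals.} By \eqref{eq:load} and \eqref{eq:pi}, the observations outside $\mathcal O$ contribute at most $Cp(t)$ to $\Phi^+(t)+\Phi^-(t)$. The contribution of the observations in $\mathcal O$, integrated over all $t$, equals $\Pn(d\1_{\mathcal O})$. Also $E\int_{\mathcal S}(\Phi_0^++\Phi_0^-)=P_0(\mathcal S)$. Lemma~\ref{lem:crude}(v) gives
\[
E\int_{\mathcal S}|\mu^*(t)-\Gn(t)|\,\d t\lesssim\rho_n+E\Pn(d\1_{\mathcal O}).
\]

\emph{Dense intervals.} Fix a dense $k$ and write $\omega=\omega_k$ and $\bar z=\bar z_k$. We show that the integrals over $I_k$ of $E|\Phi_0^+-A_0|$, $E|A_0-A|$ and $E|A-\Phi^+|$ are all $\lesssim\omega\bar z^{4/5}$. The first is $\lesssim(m_k/n)^{1/2}\le\omega\bar z^{1/2}$.

For the second, $A_0-A=(u-u')/2$, where $u=p_0-p$. The inequality $|u|\le2\sqrt{p_0}\,|\sqrt p-\sqrt{p_0}|+(\sqrt p-\sqrt{p_0})^2$ gives, for integers $r\ge1$,
\begin{equation}\label{eq:L1}
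E\int_k^{k+r}|u|\le2\Big\{P_0([k,k+r])\sum_{j=k}^{k+r-1}EH_j\Big\}^{1/2}+\sum_{j=k}^{k+r-1}EH_j\lesssim e^r\omega\bar z^{3/5}.
\end{equation}
Here we used $P_0([k,k+r])\le e^r\omega\bar z$ and, by Lemma~\ref{lem:local}, $\sum_{j=k}^{k+r-1}EH_j\lesssim e^r\omega\bar z^{1/5}$.

Let $V$ be the total variation of $u'$ on $I_k$. Then $V\lesssim p(k)+m_k$, so $EV\lesssim\omega\bar z$. For every integer $N\ge1$,
\[
\int_{I_k}|u'|\le4N\int_{I_k}|u|+5V/N .
\]
To see this, take one of $N$ equal subintervals, on which $u'$ has variation $V'$, say. There $u$ is within $V'/N$ of an affine function whose slope $s$ satisfies $|u'-s|\le V'$, and that affine function has $L^1$-norm at least $|s|/(4N^2)$. Solving for $|s|$ and summing over the subintervals gives the inequality. With $N=\lceil\bar z^{1/5}\rceil$ and \eqref{eq:L1} for $r=1$, we obtain $E\int_{I_k}|A_0-A|\lesssim\omega\bar z^{4/5}$.

For the third, take $r=\lceil\frac15\log z_k\rceil\ge1$ and $j=k+r$. For $t\in I_k$,
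\[
\Phi^+(t)-A(t)=(\Pn-P_0)(a_t\1_{(t,j)})+\int_t^ja_tu+\Pn(a_t\1_{[j,\infty)})-A(t)e^{t-j}.
\]
Since $a_t$ is monotone with values in $[0,1]$, the first term is bounded in absolute value by $\sup_U|(\Pn-P_0)(U)|$ over the intervals $U\subseteq[k,j]$. By the maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorem 2.14.1), this supremum has mean at most $C\{P_0([k,j])/n\}^{1/2}\lesssim\omega\bar z^{3/5}$. By \eqref{eq:L1}, the second term has absolute mean $\lesssim\omega\bar z^{4/5}$. By Lemma~\ref{lem:crude}(iii) and (iv), the last two terms have absolute mean at most a multiple of
\[
e^{-r}Ep(k)+\omega_j\lesssim\omega z_k^{3/5}\bar z^{1/5}+\omega(1+r)^\tau\lesssim\omega\bar z^{4/5}.
\]

The same arguments apply to $\Phi^-$. By \eqref{eq:flux}, the dense intervals therefore contribute at most a multiple of $\sum_{k\text{ dense}}\omega_k\bar z_k^{4/5}$. For dense $k$, the supremum defining $\bar z_k$ can be restricted to dense $j$. Hence
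\[
\sum_{k\text{ dense}}\omega_k\bar z_k^{4/5}\le\sum_{j\text{ dense}}z_j^{4/5}\sum_k\omega_ke^{-2\varepsilon|j-k|/5}\lesssim\sum_{j\text{ dense}}\omega_jz_j^{4/5}\le\rho_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Let $\mu=SG$ be as in Lemma~\ref{lem:examples}(ii). Constants may now depend on $\alpha$, $b$, $\tau$, $q$ and $M$. Formula \eqref{eq:Lo} reads $\GB=(\alpha+nE[\mu^*\mid\Data])/(|\alpha|+n)$. Convexity of $W_1$, the first moment bounds on $\alpha$ and $G_0$, and Lemma~\ref{lem:master} give
\begin{equation}\label{eq:Bmain}
EW_1(\GB,\Gn)\lesssim n^{-1}+EW_1(\mu^*,\Gn)\lesssim\rho_n+E\Pn(d\1_{\mathcal O}).
\end{equation}

\emph{Reduction to a covering problem.} Let $\mathcal C\subset\R$ be a finite, data-dependent set containing $0$, and let $\delta(x)$ be the distance from $x$ to $\mathcal C$. By Jensen's inequality and $\log S\le\log n+S/n$,
\[
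d(x)\le\log\int e^{|y-x|}\pi_x(\d y)=\log\frac S{2p(x)}\le2\log n+\frac Sn+\delta(x)+\log\Big(1+\frac{e^{-\delta(x)}}{2np(x)}\Big).
\]
Add an atom of mass $1/n$ at each point of $\mathcal C$. This shows that the $\Pn$-integral of the last term is at most $|\mathcal C|/n+\Delta(0,(\lfloor c\rfloor)_{c\in\mathcal C})$. By \eqref{eq:near} and Lemma~\ref{lem:crude}(i),
\begin{equation}\label{eq:cover}
E\Pn(d\1_{\mathcal O})\lesssim\sigma_n\log n+\frac1nE\Big[\sum_i\delta(X_i)+\sum_{c\in\mathcal C}\lambda_{\lfloor c\rfloor}\Big].
\end{equation}
The bracket is a clustering criterion with a cost per center, of the kind associated with Dirichlet mixtures by Kulis and Jordan (2012).

\emph{Choice of $\mathcal C$.} Let $R_0=[-1,1]$ and $R_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. Let $n_l$ be the number of observations in $R_l$, and put $\Lambda_l=\log n+2^{l\tau}$. The tail assumption gives $En_l\lesssim n2^{-lq}$ and $\sum_{k\in R_l}m_k\lesssim2^{-lq}$. The center $0$ costs $O(\log n)$. For the observations in $R_l$ there are three options:
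\begin{itemize}
\item[--] add no center, at cost at most $n_l2^l$;
\item[--] make each observation a center, at cost $\lesssim n_l\Lambda_l$;
\item[--] if $n_l2^l\ge\Lambda_l$, place $\lceil(n_l2^l/\Lambda_l)^{1/2}\rceil$ equally spaced centers in $[-2^l,2^l]$, at cost $\lesssim(n_l2^l\Lambda_l)^{1/2}$.
\end{itemize}
If $n_l2^l<\Lambda_l$, the first option already costs at most $(n_l2^l\Lambda_l)^{1/2}$. Choosing the cheapest option for each $l$, we bound the last term of \eqref{eq:cover} by a multiple of
\[
\frac{\log n}n+\sum_l\min\Big\{2^{-lq}\min(2^l,\Lambda_l),\ \big(2^{l(1-q)}\Lambda_l/n\big)^{1/2}\Big\}.
\]
Since $q>1$, the terms with $2^{l\tau}\le\log n$ sum to $O((\log n/n)^{1/2})$. Each remaining term is at most a multiple of
\[
\min\big\{2^{-l(q-\min\{\tau,1\})},\ n^{-1/2}2^{l(1+\tau-q)/2}\big\}.
\]
Both entries equal $n^{-\gamma}$ at $2^l=n^{1/(q+|\tau-1|)}$. Splitting the sum there bounds it by $O(n^{-\gamma}+n^{-1/2}\log n)$.

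\emph{The remaining terms.} By H\"older's inequality in each $R_l$,
\[
\sigma_n\lesssim\sum_l\min\{2^{-lq},2^l\Lambda_l/n\},\qquad\rho_n\lesssim\sum_l\min\big\{2^{-lq},(2^{l(1-4q)}\Lambda_l/n)^{1/5}\big\}.
\]
Put $\gamma'=q/(q+1+\tau)$ and split both sums at $2^l=n^{1/(q+1+\tau)}$. This gives
\[
\sigma_n\lesssim n^{-\gamma'}\log n,\qquad\rho_n\lesssim(\log n/n)^{1/5}+n^{-\gamma'}\log n .
\]
If $\tau\le1$ or $q\ge1+\tau$, then $\gamma'\ge1/3$. Otherwise $\gamma'-\gamma$ has the sign of $1+\tau-q$, which is positive. In every case $n^{-\gamma'}\log^2n\lesssim n^{-1/5}+n^{-\gamma}$. Substitution in \eqref{eq:Bmain} and \eqref{eq:cover} completes the proof.
\end{proof}

\section*{Appendix D: Lower bounds}
We prove the first inequality of Proposition~\ref{prop:minimax} by the method of Assouad (1983). Consider distributions $G_\theta\in\mathscr N(G_0)$, indexed by $\theta\in\{0,1\}^m$, and disjoint Borel sets $U_1,\ldots,U_m$. Suppose that:
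\begin{itemize}
\item[--] on $U_i$, the distribution function $G_\theta$ depends only on $\theta_i$, and its two versions are at $L^1(U_i)$-distance $a_i$;
\item[--] $\int(\sqrt{p_{G_\theta}}-\sqrt{p_{G_{\theta'}}})^2\le1/(4n)$ whenever $\theta$ and $\theta'$ differ in one coordinate.
\end{itemize}
The laws of the sample under such neighboring parameters are within total variation distance $1/2$. Averaging over $\theta$ and applying the two-point inequality on each $U_i$ shows that every estimator has maximal risk at least $\frac14\sum_ia_i$. We use two families.

\medskip
\noindent\emph{The term $r_n(G_0)$.} Take finitely many $k$ with $g_k:=G_0(I_k)>0$, and leave $G_0$ unchanged outside these intervals. Divide each chosen $I_k$ into $N=\lceil(ng_k)^{1/5}\rceil$ equal subintervals. These are the sets $U_i$, and each receives mass $g_k/N$. According to $\theta_i$, this mass is placed at the midpoint $c$ or is split equally between $c-s$ and $c+s$. Here $s=\kappa/N$, and $\kappa<1/2$ is a small universal constant. Then $G_\theta\in\mathscr N(G_0)$ and $a_i=g_ks/N$.

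Changing $\theta_i$ changes the mixed density at $x$ by at most
\[
(g_k/N)\big\{s\1\{|x-c|\le s\}+(\cosh s-1)f(x-c)\big\},
\]
while $p_{G_\theta}(x)\ge g_kf(x-c)/e$. The squared Hellinger distance is at most the $\chi^2$-divergence, which is
\[
\lesssim g_ks^3/N^2=\kappa^3g_kN^{-5}\le\kappa^3/n .
\]
The second condition therefore holds for small $\kappa$. The interval $I_k$ contributes $\kappa g_k/N\ge\frac\kappa2\min\{g_k,n^{-1/5}g_k^{4/5}\}$ to $\sum_ia_i$. Letting the finite set of indices increase gives a lower bound of order $r_n(G_0)$.

\medskip
\noindent\emph{The term $e_n(G_0)$.} For $l\ge0$, let $S_l=(2^{-l-2},2^{-l})$, let $D_l(v)$ be the distance from $v$ to the complement of $S_l$, and put $\eta_l=\frac12\min\{1,(2^l/n)^{1/2}\}$. Take finitely many $l$ of the same parity, so that the $S_l$ are disjoint. Then
\[
F_\theta(v)=v+\sum_l\theta_l\eta_lD_l(v)
\]
is a distribution function on $[0,1]$ with density between $1/2$ and $3/2$. The distribution $G_\theta=F_\theta\circ G_0$ is the image of $F_\theta$ under the quantile function of $G_0$. Hence $G_\theta\le\frac32G_0$ as measures, and $G_\theta\in\mathscr N(G_0)$.

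Neither this mapping nor the addition of noise increases the Hellinger distance. Changing $\theta_l$ thus gives a squared Hellinger distance of at most $\eta_l^22^{-l}\le1/(4n)$. The two conditions hold with
\[
U_l=\{y:G_0(y)\in S_l\},\qquad a_l=\eta_l\int D_l(G_0(y))\,\d y .
\]
Every $v\in(0,1/2]$ lies in $[3\cdot2^{-l-3},3\cdot2^{-l-2}]$ for some $l\ge0$. For this $l$ we have $D_l(v)\ge2^{-l-3}$, so $\eta_lD_l(v)\gtrsim\min\{v,\sqrt{v/n}\}$. Taking the better parity and letting the finite set increase gives a lower bound of order
\[
\int_{\{G_0\le1/2\}}\min\big\{G_0(y),\sqrt{G_0(y)/n}\big\}\,\d y .
\]
Reflecting the intervals $S_l$ about $1/2$ gives the corresponding bound for $\{G_0>1/2\}$. The minimax risk is at least the largest of the three bounds, and hence at least a universal multiple of $r_n(G_0)+e_n(G_0)$.\hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
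\item Alpert BK (1993) A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J Math Anal 24:246--262
\item Assouad P (1983) Deux remarques sur l'estimation. C R Acad Sci Paris S\'er I 296:1021--1024
\item Bobkov S, Ledoux M (2019) One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem Amer Math Soc 261, no.~1259
\item Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. Commun Math Phys 34:251--270
\item Dedecker J, Fischer A, Michel B (2015) Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. Electron J Stat 9:234--265
\item Donoho DL, Johnstone IM (1998) Minimax estimation via wavelet shrinkage. Ann Stat 26:879--921
\item Gao F, van der Vaart A (2016) Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron J Stat 10:608--627
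\item Kulis B, Jordan MI (2012) Revisiting k-means: new algorithms via Bayesian nonparametrics. Proc 29th International Conference on Machine Learning
\item Laird N (1978) Nonparametric maximum likelihood estimation of a mixing distribution. J Amer Stat Assoc 73:805--811
\item Lindsay BG (1983) The geometry of mixture likelihoods: a general theory. Ann Stat 11:86--94
\item Lo AY (1984) On a class of Bayesian nonparametric estimates: I. Density estimates. Ann Stat 12:351--357
\item Naulet Z, Rousseau J (2017) Posterior concentration rates for mixtures of normals in random design regression. Electron J Stat 11. Preprint version arXiv:1608.06536
\item Nguyen X (2013) Convergence of latent mixing measures in finite and infinite mixture models. Ann Stat 41:370--400
\item Rousseau J, Scricciolo C (2024) Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann Stat 52. arXiv:2309.15300
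\item Scricciolo C (2017) Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. arXiv:1708.05445
\item Tsilevich N, Vershik A, Yor M (2001) An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. J Funct Anal 185:274--296
\item van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York
\item Xiong Y, Ju NP, Rao V (2026) Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997
\end{list}}

\end{document}
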